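# A Short Proof of the Lyusternik–Graves Theorem for the Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a set-valued mapping between Banach spaces whose graph is locally closed around $(\bar x,0)$. We solve $y\in T(x)$ by the generalized proximal point method, with regularizing functions that vanish at $0$ and have Lipschitz constants $\lambda_n$ on a common neighborhood of $0$. Aragón Artacho and Gaydu proved that if $T$ is metrically regular and $\operatorname{reg}T(\bar x,0)\cdot\sup_n\lambda_n<1/2$, then the set of convergent proximal sequences has the Aubin property with respect to the starting point and $y$. We derive this from the definition of metric regularity by a single geometric iteration, and obtain the optimal constants. We also prove their converse statement when $\liminf_n\lambda_n<\infty$, a condition that is tacit in the original proof and cannot be omitted.

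**Key words:** proximal point method, metric regularity, Aubin property, strong regularity, convergent selections.

**AMS Subject Classification:** 49J53, 49J40, 90C48.

## 1 Introduction

Martinet [9] and Rockafellar [15] developed the proximal point method to find zeros of maximal monotone operators in Hilbert spaces. Locally, regularity can take the place of monotonicity, as shown by Pennanen [12] for strongly regular mappings and by Aragón Artacho, Dontchev and Geoffroy [2] for metrically regular ones. In [2] the mapping $T$ acts between Banach spaces $X$ and $Y$, and the proximal terms are given by functions $g_n:X\to Y$ that vanish at $0$ and are Lipschitz near $0$ with constants $\lambda_n$. For the inclusion $y\in T(x)$ the method reads

$$y\in g_n(x_{n+1}-x_n)+T(x_{n+1}),\qquad n=0,1,2,\dots\tag{1.1}$$

Dontchev and Rockafellar [6] proposed studying the entire sequence of Newton iterates as a function of the data, and this was carried over to metrically regular problems in [1]. Aragón Artacho and Gaydu [3] did the same for (1.1). Let $\Gamma(u,y)$ be the set of convergent sequences that satisfy (1.1) with $x_0=u$, and let $\operatorname{gph}T$ be locally closed around its point $(\bar x,0)$. Their main result [3, Theorem 3.3] states that if $T$ is metrically regular there with modulus $\bar\kappa$, and $\lambda:=\sup_n\lambda_n$ is finite with $\bar\kappa\lambda<1/2$, then $\Gamma$ has the Aubin property. Its moduli in $u$ and in $y$ are at most

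$$\frac{\bar\kappa\lambda}{1-\bar\kappa\lambda}\qquad\text{and}\qquad\frac{\bar\kappa\,(3-4\bar\kappa\lambda)}{1-2\bar\kappa\lambda},\tag{1.2}$$

respectively. The theorem also contains a converse.

The proof in [3], the only one we know of, has several layers. The set-valued contraction principle of Dontchev and Hager [4] gives a lemma that solves one implicit step. One induction with this lemma produces a sequence close to a given one, but possibly divergent. A second induction, stated as a separate theorem, produces sequences converging to a prescribed solution. The two sequences are then joined at an index that depends on an error $\varepsilon$, and $\varepsilon$ is sent to zero.

Here we correct all the terms of the given sequence at once, using $T^{-1}$ alone. An elementary lemma shows that each correction can be chosen so that the sequence remains convergent. The corrections decrease geometrically, and summing them proves the theorem. No fixed point theorem, convergence theorem for (1.1) or joining estimate is needed.

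Under the same hypotheses, this argument removes the factor $3-4\bar\kappa\lambda>1$ from (1.2), and the resulting bounds are attained. Two examples also lead to corrections of [3]. The converse is false without some restriction on the $\lambda_n$, and we prove it when they have a bounded subsequence. In addition, one constant stated there for strongly regular mappings is too small.

The ingredients have familiar sources. The iteration is that of Lyusternik [8] and Graves [7]. Treating a whole trajectory as one unknown is standard in shadowing theory [13]; see [14] for shadowing of set-valued contractions. Our lemma is a selection statement on $\mathbb N\cup\{\infty\}$, in the spirit of Michael's zero-dimensional selection theorem [10], and the idea of fixing the new limit before choosing the tail is already present in [3]. The short arguments for the converse and for the strongly regular case follow [3]. What is new is the proof of the direct implication, its sharp estimate, and the examples.

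Section 2 fixes the terminology. Section 3 contains the lemma and the main theorem, followed by the strongly regular case and the examples.

## 2 Background material

Let $X$ and $Y$ be Banach spaces. We write $\mathbb B_r(x)$ for a closed ball, $d(x,C)$ for the distance from a point to a set, and $e(A,C)=\sup_{x\in A}d(x,C)$ for the excess. The space $cl_\infty(X)$ consists of the convergent sequences $\xi=(x_1,x_2,\dots)$ in $X$, with norm $\|\xi\|_\infty=\sup_n\|x_n\|$. It is complete, since a uniform limit of convergent sequences in $X$ is convergent.

**Definition 2.1.** A mapping $T:X\rightrightarrows Y$ is *metrically regular* around $(\bar x,0)\in\operatorname{gph}T$ if, for some $\kappa,a>0$,

$$d(x,T^{-1}(v))\le\kappa\,d(v,T(x))\qquad\text{for all }x\in\mathbb B_a(\bar x),\ v\in\mathbb B_a(0).\tag{2.1}$$

The infimum of such $\kappa$ is denoted by $\operatorname{reg}T(\bar x,0)$. If, in addition, $T^{-1}(v)$ has at most one point in some fixed neighborhood of $\bar x$ for all $v$ near $0$, then $T$ is *strongly regular* around $(\bar x,0)$.

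**Definition 2.2.** A mapping $H$ between normed spaces has the *Aubin property* around $(\bar p,\bar z)\in\operatorname{gph}H$ with constant $\ell$ if, for some $b>0$,

$$e\big(H(p)\cap\mathbb B_b(\bar z),H(p')\big)\le\ell\,\|p-p'\|\qquad\text{for all }p,p'\in\mathbb B_b(\bar p).$$

If $p=(u,y)$ and the inequality is required only when $u=u'$, we speak of the Aubin property *with respect to $y$ uniformly in $u$*. The infimum of the corresponding constants is $\widehat{\operatorname{lip}}_yH(\bar p,\bar z)$. The modulus $\widehat{\operatorname{lip}}_uH(\bar p,\bar z)$ is defined symmetrically.

We recall two standard facts, neither of which is used for the direct implication.

- $T$ is metrically regular around $(\bar x,0)$ if and only if $T^{-1}$ has the Aubin property around $(0,\bar x)$, and $\operatorname{reg}T(\bar x,0)$ is the infimum of the Aubin constants ([5, Theorem 5A.3], [11, Theorem 1.49]).
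- If $T$ is strongly regular around $(\bar x,0)$ and $\kappa>\operatorname{reg}T(\bar x,0)$, then near $(0,\bar x)$ the graph of $T^{-1}$ is that of a $\kappa$-Lipschitz function defined around $0$ (see [5, Proposition 3G.1]).

## 3 Lipschitz dependence of proximal sequences

Apart from the examples, which specify their own data, we work under the standing assumptions of [3]:

- $0\in T(\bar x)$, and the set $W_r:=\operatorname{gph}T\cap(\mathbb B_r(\bar x)\times\mathbb B_r(0))$ is closed for all small $r>0$.
- $g_n(0)=0$, and $g_n$ is Lipschitz with constant $\lambda_n$ on a neighborhood of $0$ that does not depend on $n$.

Put $\bar\kappa:=\operatorname{reg}T(\bar x,0)$ and $\lambda:=\sup_n\lambda_n$. The condition $\bar\kappa\lambda<1/2$ is understood to include that both numbers are finite. Define

$$\Gamma(u,y):=\{(x_1,x_2,\dots)\in cl_\infty(X)\mid (1.1)\text{ holds with }x_0=u\}.$$

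If $y\in T(x)$, then $(x,x,\dots)\in\Gamma(x,y)$. In particular, $\bar\xi:=(\bar x,\bar x,\dots)\in\Gamma(\bar x,0)$. All moduli of $\Gamma$ are taken at $((\bar x,0),\bar\xi)$.

The lemma below says that metric regularity can be applied term by term without losing convergence.

**Lemma 3.1.** *Let $T$ be metrically regular around $(\bar x,0)$, let $\kappa>\bar\kappa$, and let $r>0$ be sufficiently small. If $(x_n,v_n)$ is a convergent sequence in $W_r$ and $(v'_n)$ is a convergent sequence in $\mathbb B_r(0)$, then there is a convergent sequence $(x'_n)$ with*

$$v'_n\in T(x'_n)\quad\text{and}\quad\|x'_n-x_n\|\le\kappa\|v'_n-v_n\|\qquad\text{for all }n.\tag{3.1}$$

*Proof.* Since (2.1) holds with a constant smaller than $\kappa$, there is $a>0$ with the following property.

> $(*)$ If $x\in\mathbb B_a(\bar x)$, $v\in T(x)$ and $v'\in\mathbb B_a(0)$, then some $x'\in T^{-1}(v')$ satisfies $\|x'-x\|\le\kappa\|v'-v\|$, with strict inequality when $v'\ne v$.

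Let $r\le a/(1+2\kappa)$ be such that $W_r$ is closed, and let $(x,v)\in W_r$ and $v'\in\mathbb B_r(0)$ be the limits of the given sequences. By $(*)$ there are points $x'_n$ satisfying (3.1). If $v'=v$, they converge to $x$ and we are done.

If $v'\neq v$, take $x'\in T^{-1}(v')$ with $\|x'-x\|<\kappa\|v'-v\|\le2\kappa r$. Then $x'\in\mathbb B_a(\bar x)$, so $(*)$ gives $w_n\in T^{-1}(v'_n)$ with $\|w_n-x'\|\le\kappa\|v'_n-v'\|\to0$. Hence

$$\|w_n-x_n\|-\kappa\|v'_n-v_n\|\;\longrightarrow\;\|x'-x\|-\kappa\|v'-v\|<0.$$

Replacing $x'_n$ by $w_n$ for all large $n$ therefore preserves (3.1) and makes the sequence converge. $\square$

We can now prove the main theorem.

**Theorem 3.2.** *Under the standing assumptions, the following hold.*

(i) *Let $T$ be metrically regular around $(\bar x,0)$ with $\bar\kappa\lambda<1/2$. For each $\kappa>\bar\kappa$ with $2\kappa\lambda<1$ there is $\mu>0$ with the following property. Given $u,u'\in\mathbb B_\mu(\bar x)$, $y,y'\in\mathbb B_\mu(0)$ and $\xi=(x_n)\in\Gamma(u,y)\cap\mathbb B_\mu(\bar\xi)$, there is $\xi'=(x'_n)\in\Gamma(u',y')$ with*

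$$\|x'_n-x_n\|\le\frac{\kappa}{1-2\kappa\lambda}\,\|y'-y\|+\Big(\frac{\kappa\lambda}{1-\kappa\lambda}\Big)^{n}\|u'-u\|\qquad\text{for all }n\ge1.\tag{3.2}$$

*In particular, $\Gamma$ has the Aubin property around $((\bar x,0),\bar\xi)$, and*

$$\widehat{\operatorname{lip}}_u\Gamma\le\frac{\bar\kappa\lambda}{1-\bar\kappa\lambda},\qquad\widehat{\operatorname{lip}}_y\Gamma\le\frac{\bar\kappa}{1-2\bar\kappa\lambda}.\tag{3.3}$$

(ii) *Let $\liminf_n\lambda_n<\infty$. If $\Gamma$ has the Aubin property with respect to $y$ uniformly in $u$ around $((\bar x,0),\bar\xi)$, then $T$ is metrically regular around $(\bar x,0)$ and $\bar\kappa\le\widehat{\operatorname{lip}}_y\Gamma$.*

*Proof.* (i) Take $r$ as in Lemma 3.1, so small that every $g_n$ is $\lambda$-Lipschitz on $\mathbb B_r(0)$. Put $\theta:=2\kappa\lambda$ and $s:=r/(2+2\lambda)$, and fix $\mu>0$ with

$$\mu+\frac{2\mu(1+\kappa)}{1-\theta}\le s.\tag{3.4}$$

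Let $Z$ be the set of convergent sequences $z=(z_0,z_1,\dots)$ with all terms in $\mathbb B_s(\bar x)$. It is complete in the supremum norm. For $z\in Z$ and $n\ge1$ write $G_n(z):=g_{n-1}(z_n-z_{n-1})$. Then $\|G_n(z)\|\le\lambda\|z_n-z_{n-1}\|$, so for any $w\in\mathbb B_s(0)$ the sequence $w-G_n(z)$ lies in $\mathbb B_r(0)$ and converges. Moreover,

$$\|G_n(z)-G_n(z')\|\le\lambda\big(\|z_n-z'_n\|+\|z_{n-1}-z'_{n-1}\|\big)\qquad\text{for }z,z'\in Z.\tag{3.5}$$

Given $u,u',y,y',\xi$ as in the statement, we construct $z^k\in Z$ and convergent sequences $(v^k_n)_{n\ge1}$ with $(z^k_n,v^k_n)\in W_r$ for $n\ge1$. Start from

$$z^0:=(u,x_1,x_2,\dots),\qquad v^0_n:=y-G_n(z^0).$$

Having reached stage $k$, set

$$z^{k+1}_0:=u',\qquad v^{k+1}_n:=y'-G_n(z^k).$$

Lemma 3.1 provides a convergent sequence $(z^{k+1}_n)_{n\geq1}$ with $v^{k+1}_n\in T(z^{k+1}_n)$ and $\|z^{k+1}_n-z^k_n\|\le\kappa\|v^{k+1}_n-v^k_n\|$. By (3.5), the corrections $d^k_n:=\|z^{k+1}_n-z^k_n\|$ satisfy, for $n,k\ge1$,

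$$\begin{aligned}d^0_0&=\|u'-u\|,&\qquad d^0_n&\le\kappa\|y'-y\|,\\ d^k_0&=0,&\qquad d^k_n&\le\kappa\lambda\,(d^{k-1}_n+d^{k-1}_{n-1}).\end{aligned}\tag{3.6}$$

Thus $\sup_nd^k_n\le2\mu(1+\kappa)\,\theta^k$. By (3.4) we have $z^{k+1}\in Z$, so the construction continues indefinitely.

The same bound shows that $z^k$ converges in $Z$ to some $z=(u',x'_1,x'_2,\dots)$. Letting $k\to\infty$ in $(z^{k+1}_n,\,y'-G_n(z^k))\in W_r$ gives $y'-G_n(z)\in T(x'_n)$. Hence $\xi':=(x'_n)\in\Gamma(u',y')$.

Finally, $\|x'_n-x_n\|\le D_n:=\sum_{k\ge0}d^k_n<\infty$. Summing (3.6) over $k$ yields

$$D_0=\|u'-u\|,\qquad D_n\le\kappa\|y'-y\|+\kappa\lambda\,(D_n+D_{n-1}).$$

With $A:=\kappa\|y'-y\|/(1-2\kappa\lambda)$ and $q:=\kappa\lambda/(1-\kappa\lambda)$, this inequality reads $D_n-A\le q\,(D_{n-1}-A)$. Therefore $D_n\le A+q^nD_0$, which is (3.2). Since $q<1$, the Aubin property follows, and letting $\kappa\downarrow\bar\kappa$ gives (3.3).

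(ii) Fix $\ell>\widehat{\operatorname{lip}}_y\Gamma$ and $r>0$ with $W_r$ closed. Let $b>0$ be small, with $b(1+2\ell)<r$, and take $y,y'\in\mathbb B_b(0)$ and $x\in T^{-1}(y)\cap\mathbb B_b(\bar x)$. Since $(x,x,\dots)\in\Gamma(x,y)\cap\mathbb B_b(\bar\xi)$, there is $(x'_n)\in\Gamma(x,y')$ with $\|x'_n-x\|\le\ell\|y'-y\|$ for all $n$. Its limit $x'$ obeys the same bound.

Along a subsequence on which $\lambda_n$ is bounded, the points

$$\big(x'_{n+1},\,y'-g_n(x'_{n+1}-x'_n)\big)\in\operatorname{gph}T$$

converge to $(x',y')$. This limit is interior to $\mathbb B_r(\bar x)\times\mathbb B_r(0)$, so the points eventually lie in $W_r$, and $y'\in T(x')$. Thus $T^{-1}$ has the Aubin property around $(0,\bar x)$ with constant $\ell$. Hence $T$ is metrically regular and $\bar\kappa\le\ell$. $\square$

The strongly regular case follows as in [3].

**Corollary 3.3.** *Under the standing assumptions, the following hold.*

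(i) *If $T$ is strongly regular around $(\bar x,0)$ and $\bar\kappa\lambda<1/2$, then $\Gamma$ has a Lipschitz single-valued localization $\gamma$ around $((\bar x,0),\bar\xi)$ whose partial moduli obey (3.3). For $(u,y)$ near $(\bar x,0)$, the sequence $\gamma(u,y)$ converges linearly to the locally unique solution of $y\in T(x)$, and superlinearly if $\lambda_n\to0$.*

(ii) *If $\liminf_n\lambda_n<\infty$ and $\Gamma$ has a Lipschitz single-valued localization $\gamma$ around $((\bar x,0),\bar\xi)$ with $\widehat{\operatorname{lip}}_u\Gamma<1$, then $T$ is strongly regular around $(\bar x,0)$ and $\bar\kappa\le\widehat{\operatorname{lip}}_y\Gamma$.*

*Proof.* (i) Fix $\kappa>\bar\kappa$ with $2\kappa\lambda<1$, and let $\sigma$ be the $\kappa$-Lipschitz localization of $T^{-1}$. Consider $\xi\in\Gamma(u,y)$ and $\xi'\in\Gamma(u',y)$ near $\bar\xi$, with $u,u'$ near $\bar x$ and $y$ near $0$. Both satisfy $x_{n+1}=\sigma(y-g_n(x_{n+1}-x_n))$. Subtracting and rearranging gives

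$$\|x'_{n+1}-x_{n+1}\|\le\frac{\kappa\lambda_n}{1-\kappa\lambda_n}\,\|x'_n-x_n\|\qquad\text{for all }n\ge0.\tag{3.7}$$

Taking $u'=u$ shows that $\Gamma(u,y)$ has at most one element near $\bar\xi$. Estimate (3.2), applied at $\bar\xi$, shows that such an element $\gamma(u,y)$ exists. Applied at $\gamma(u,y)$, it gives the Lipschitz bounds. The rates follow from (3.7) with $\xi'=(\sigma(y),\sigma(y),\dots)$.

(ii) Theorem 3.2(ii) gives metric regularity and the bound on $\bar\kappa$. If $y$ is near $0$ and $x,x'\in T^{-1}(y)$ are near $\bar x$, then $\gamma(x,y)$ and $\gamma(x',y)$ are the constant sequences at $x$ and $x'$. Hence $\|x-x'\|\le\ell\|x-x'\|$ for some $\ell<1$, and $x=x'$. $\square$

The first example shows that both bounds in (3.3) are attained, even by a strongly regular mapping.

**Example 3.4.** Fix $\lambda\in(0,1/2)$ and put $q=\lambda/(1-\lambda)$. Let $X=\mathbb R$ and $\bar x=0$, and let $Y=\mathbb R^2$ with the norm $|v_1|+|v_2|$. Define

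$$T(x)=\{v\mid |v_1|-|v_2|=x\},\qquad g_n(t)=\begin{cases}(-\lambda t,\,0),&n\text{ even},\\(0,\,-\lambda t),&n\text{ odd}.\end{cases}$$

Then $T^{-1}(v)=|v_1|-|v_2|$, so $T$ is strongly regular with $\bar\kappa=1$, and $\lambda_n=\lambda$. For $y=(-\delta,0)$ with $\delta\ge0$, iteration (1.1) becomes

$$x_{n+1}=|\lambda(x_{n+1}-x_n)-\delta|\quad(n\text{ even}),\qquad x_{n+1}=\delta-\lambda|x_{n+1}-x_n|\quad(n\text{ odd}).$$

Each step has exactly one solution, because $\lambda<1$. Take $u=-t_0$ with $t_0>0$ arbitrarily small, and set

$$t_n:=q^nt_0-\frac{1-q^n}{1-2\lambda}\,\delta,\qquad\text{so that}\qquad t_{n+1}=\lambda(t_{n+1}+t_n)-\delta.$$

Substitution shows that $x_n=(-1)^{n+1}t_n$ for $n\le N$, provided $t_0,\dots,t_N\ge0$. For given $N$ and $t_0$, this holds for $\delta=0$ and for all small $\delta>0$.

When $\delta=0$, the sequence tends to $0$ and lies at distance $qt_0$ from $\bar\xi$, the only element of $\Gamma(0,0)$. Hence $\widehat{\operatorname{lip}}_u\Gamma\ge q$. Passing from $\delta=0$ to a small $\delta>0$ moves $x_N$ by $(1-q^N)\delta/(1-2\lambda)$. Since $N$ is arbitrary, $\widehat{\operatorname{lip}}_y\Gamma\ge1/(1-2\lambda)$.

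In particular, the bound $\bar\kappa/(1-\bar\kappa\lambda)$ stated for strongly regular mappings in [3, (3.20)] is not valid in general. It must be replaced by $\bar\kappa/(1-2\bar\kappa\lambda)$.

The second example explains the hypothesis on $\lambda_n$ in Theorem 3.2(ii).

**Example 3.5.** Let $X=Y=\mathbb R$, $T(x)=\{0\}$ and $g_n(t)=2^nt$. Then (1.1) gives $x_n=u+(2-2^{1-n})y$, so $\Gamma$ is a bounded linear operator and has the Aubin property. However, $T^{-1}(y)=\emptyset$ for $y\neq0$, so $T$ is not metrically regular.

Thus the converse in [3, Theorem 3.3(ii)] needs a restriction on the $\lambda_n$, although none is stated there. Its proof uses $g_n(x_{n+1}-x_n)\to0$, which holds when $\sup_n\lambda_n<\infty$. Theorem 3.2(ii) covers that case and requires only a bounded subsequence.
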